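# Group Pruning: Linear-Time Consistent Query Answering with Composite Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consistent query answering asks whether a query holds in every repair of a database that violates its primary keys. Fan, Koutris, Ouyang and Wijsen solved this problem in linear time for self-join-free queries with a pair-pruning join tree. They asked whether linear time is possible for all acyclic self-join-free queries with an acyclic attack graph.

We extend their theorem to a strictly larger class by pruning groups of tables at once. Under the Orthogonal Vectors (OV) and Hitting Set hypotheses, the new algorithm is complete for those queries in their question that we call *tame*: each is solved in linear time or has no truly subquadratic algorithm. Both cases occur. Tame queries may have keys of any arity, and block sizes are unrestricted. We prove a similar dichotomy for enumerating the consistent answers of free-connex queries, under the corresponding tameness and attack-graph conditions. Finally, under OV, tameness cannot be dropped: without it the optimal exponent can be 3/2, and recognizing the linear-time queries is EXPTIME-hard.

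## 1 Introduction

A database that violates its primary keys can be repaired by keeping one tuple for each key value, usually in exponentially many ways. *Consistent query answering* (CQA) returns the answers common to all repairs [4]. For a Boolean query $q$, this problem is written $\mathsf{CERTAINTY}(q)$. Throughout the paper, queries are conjunctive and self-join-free. For such queries, $\mathsf{CERTAINTY}(q)$ has a first-order rewriting exactly when the *attack graph* of $q$ is acyclic [16].

A rewriting need not be fast. Fan, Koutris, Ouyang and Wijsen [11] proved that $\mathsf{CERTAINTY}(q)$ takes time $O(N)$ on databases of size $N$ when $q$ has a *pair-pruning join tree* (PPJT). They showed that this condition is not necessary, and asked whether every acyclic query with an acyclic attack graph admits linear time.

Composite keys are a basic obstacle for pair pruning. When the parts of a key come from different inconsistent tables, a repair chooses them independently. All combinations must then be checked, and there may be far more than $N$ of them.

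**Contributions.** We prove the following results. None of them bounds the arity of keys or the size of blocks.

*Algorithm.* We introduce *group-pruning join trees* (GPJTs). If $q$, or a canonical extension $\hat q$ of it, has a GPJT, then $\mathsf{CERTAINTY}(q)$ takes time $O(N)$ (Theorem 4.4). This is unconditional and strictly extends the main theorem of [11].

*Dichotomy.* Let $q$ be acyclic and tame, with an acyclic attack graph. Then $\hat q$ has a GPJT, or $q$ contains one of two obstructions. Under the Orthogonal Vectors (OV) and Hitting Set (HS) hypotheses, an obstruction excludes time $O(N^{2-\varepsilon})$ (Theorem 5.5). This gives a conditional negative answer to the question of [11].

Given an acyclic attack graph, a query is tame unless a join on part of a key feeds into a join between non-key attributes (Proposition 5.4). Theorem 5.6 extends the dichotomy to free-connex queries whose associated Boolean query is tame and has an acyclic attack graph.

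*Limits.* Assume OV. Among all acyclic queries with an acyclic attack graph, one has optimal exponent $3/2$ (Proposition 6.2), and recognizing the linear-time ones is EXPTIME-hard (Theorem 6.3). So no polynomial-time criterion is exact on the whole class.

## 2 Related Work

Fuxman and Miller [12] gave rewritings for a class of queries whose joins from non-key attributes into keys cover the whole key. Attack graphs were introduced by Wijsen [19] and generalized by Koutris and Wijsen [16]. The closest work to ours is [11]. Its appendix solves one query without a PPJT by a counting argument, which our weighting scheme generalizes. The scheme combines the disjoint projections of probabilistic databases [9] with the sum-product form of Yannakakis's algorithm [2, 21].

Our extension $\hat q$ combines the self-pruning of [11] with the FD-extensions of Carmeli and Kröll [6]. Related saturation procedures appear in [16] and, for unary keys, in Hannula's study of the combined complexity of CQA [14]. The latter also uses constant keys and duplicated atoms in hardness proofs, as we do in Section 6.

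Our lower bounds place each input coordinate on a connected set of variables. This idea goes back to Marx [17], and Deeds et al. [10] adapted it to databases that satisfy functional dependencies. Here one designated atom may violate its key for each coordinate. Section 6 uses an implication problem related to those in [8, 15].

## 3 Background

**Databases and repairs.** A *block* is a maximal set of facts of one relation that agree on the primary key. A *repair* selects one fact from each block. The query is fixed, and $N\ge1$ is the number of facts. We use a RAM with $O(\log N)$-bit words, on which grouping and semijoins take linear time by radix sort.

**Queries.** A Boolean query $q$ is a set of atoms with distinct relation names, with key positions underlined. An atom $F$ has variables $\mathrm{vars}(F)$ and key variables $\mathrm{key}(F)$. Its other variables are *non-key*. To *freeze* variables is to treat them as constants.

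We may assume that atoms contain no constants or repeated variables, provided keys may be empty. Indeed, a block containing a fact that does not match its atom can be deleted, since a repair may select that fact. The redundant columns can then be dropped, and they can be restored for the converse reduction. Atoms without variables are tested directly and discarded. We display an empty key as a constant, so the facts for $R(\underline c,x)$ form a single block.

Two variables are *adjacent* if they occur in a common atom. Connected sets and components refer to this relation. An atom *meets* a set of variables if it contains one of them, and *misses* the set otherwise.

**Acyclicity.** A query or hypergraph is *acyclic* if it has a *join tree*: a tree on its atoms or edges in which the occurrences of each variable form a subtree. The atoms that meet a connected set then also form a subtree. Removing an edge contained in another edge preserves acyclicity.

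**Attack graphs.** For $p\subseteq q$, let $\mathrm{cl}_p(W)$ be the least superset of $W$ that contains $\mathrm{vars}(F)$ whenever it contains $\mathrm{key}(F)$, for all $F\in p$. Put $F^+=\mathrm{cl}_{q\setminus\{F\}}(\mathrm{key}(F))$.

Let $\mathrm{Att}(F)$ be the component of $\mathrm{vars}(q)\setminus F^+$ that $F$ meets, or $\emptyset$ if there is none. The atom $F$ *attacks* the variables in $\mathrm{Att}(F)$ and the other atoms that meet this set. The attacks between atoms form the attack graph.

**Lemma 3.1** ([16, Lemma 4.4]). *Let $F$ be an unattacked atom of $q$. Every repair satisfies $q$ if and only if there is a valuation $\alpha$ of $\mathrm{key}(F)$ such that every repair satisfies $\alpha(q)$.*

The same holds for an unattacked variable $u$ in place of $\mathrm{key}(F)$: add an atom $K(\underline u)$ whose relation holds all constants.

**Cones.** An atom $F$ is a *source* of a set $A$ of variables if $F$ meets $A$ and $\mathrm{key}(F)\cap A=\emptyset$. A *cone* is a nonempty connected set with at most one source.

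**Lemma 3.2.**

- (a) *If no atom of $p$ is a source of $A$, and $W\cap A=\emptyset$, then $\mathrm{cl}_p(W)\cap A=\emptyset$.*
- (b) *Each component of $\mathrm{vars}(q)\setminus\mathrm{cl}_{q\setminus\{F\}}(W)$ is a cone with no source other than $F$.*
- (c) *$\mathrm{Att}(F)$ is empty or a cone with source $F$, and it contains every cone with source $F$. Every variable adjacent to it lies in $\mathrm{Att}(F)\cup F^+$.*
- (d) *If $F$ attacks $G$ and $G$ does not attack $F$, then $\mathrm{Att}(G)\subseteq\mathrm{Att}(F)$.*
- (e) *Freezing variables creates no attacks.*

Part (d) is a form of the transitivity of attacks in [16]. All proofs omitted from the body are in Appendix A.

**Hypotheses.** Consider sets $S_1,\dots,S_n,T_1,\dots,T_n\subseteq[d]$. The OV problem asks whether $S_a\cap T_b=\emptyset$ for some $a,b$. The HS problem asks whether some $S_a$ intersects every $T_b$. The respective hypothesis says that the problem has no $O(n^{2-\varepsilon}d^{O(1)})$ algorithm for any $\varepsilon>0$ [1, 13, 20].

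Several other hypotheses were reported false in 2026, including 3SUM, APSP [3] and ETH [18]. The last report removes the usual evidence for OV from satisfiability. We know of no refutation of OV or HS, and our reductions from them are unconditional.

## 4 A Linear-Time Algorithm

We start with an example. *Is there a department whose head is cleared for its site?*

$$q^{\mathsf{ex}}() \text{ :- } \mathsf{Head}(\underline w,x),\ \mathsf{Site}(\underline w,y),\ \mathsf{Cleared}(\underline{w,x,y}).$$

A PPJT is a rooted join tree in which the root of each rooted subtree is unattacked in the query formed by that subtree [11]. The only join tree of $q^{\mathsf{ex}}$ has $\mathsf{Cleared}$ in the middle. Whichever root is chosen, $\mathsf{Cleared}$ is attacked in its own subtree, so there is no PPJT. However, once $w$ is fixed, each repair allows at most one valuation of $x$ and $y$. We exploit this by processing the three tables together.

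### 4.1 Group-pruning Join Trees

**Definition 4.1 (GPJT).** Let $I\subseteq\mathrm{vars}(q)$. A *GPJT of $(q,I)$* is a finite tree, defined recursively. Its root carries a possibly empty *group* $p\subseteq q$ and a set $W$ with $I\subseteq W\subseteq\mathrm{vars}(q)$. Put $X=W\cup\mathrm{vars}(p)$. The atoms outside $p$ are partitioned into $q_1,\dots,q_k$. The children are GPJTs of the pairs $(q_i,I_i)$, where $I_i=\mathrm{vars}(q_i)\cap X$. We require:

- **(G1)** Distinct parts $q_i$ share only variables of $X$.
- **(G2)** No variable of $W\setminus I$ is attacked in $q$ with $I$ frozen.
- **(G3)** $X=\mathrm{cl}_p(W)$.
- **(G4)** The hypergraph with edges $I_1,\dots,I_k$ and $\mathrm{vars}(F)$, for $F\in p$, is acyclic, and one of its edges contains $W$.

A GPJT of $q$ is a GPJT of $(q,\emptyset)$.

For instance, $q^{\mathsf{ex}}$ has a one-node GPJT with $p=q^{\mathsf{ex}}$ and $W=\{w\}$. So the following inclusion is strict.

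**Proposition 4.2.** *Every query with a PPJT has a GPJT.*

*Proof.* Keep the tree. At the node $R$, the set $I$ consists of the variables shared with the parent. Take $p=\{R\}$ and $W=I\cup\mathrm{key}(R)$, so that $X=\mathrm{vars}(R)$. Then (G1) is the join-tree property, and (G2) follows from Lemma 3.2(e). Condition (G3) is immediate, and (G4) holds because all edges lie in $\mathrm{vars}(R)$. ∎

**Saturation.** More queries obtain a GPJT when their atoms are widened. A *saturation step* picks an atom $L$ with a non-key variable $v\in L^+$. It appends $v$, as a non-key variable, to each atom that contains $\mathrm{key}(L)$ but not $v$.

**Lemma 4.3.** *A saturation step from $q$ to $q'$ preserves join trees, the sets $F^+$, the cones, and the sources of each cone and the atoms meeting it. In particular, it preserves all attacks. Moreover, $\mathsf{CERTAINTY}(q)$ reduces to $\mathsf{CERTAINTY}(q')$ in time $O(N)$.*

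Since the sets $F^+$ do not change, the steps reach a unique fixpoint in polynomial time. We denote it by $\hat q$.

*Example.* The query $R(\underline{x,w},y),\,S(\underline{y,w},z),\,T(\underline w,z)$ has no PPJT [11]. Since $z\in S^+$, saturation appends $z$ to $R$. The result has a GPJT whose root has group $\{T\}$ and $W=\{w\}$, and whose only child has group $\{R,S\}$ and $W=\{w,z,x\}$.

**Main Result.**

**Theorem 4.4.** *Let $q$ be a self-join-free Boolean conjunctive query. If $q$ or $\hat q$ has a GPJT, then $\mathsf{CERTAINTY}(q)$ can be decided deterministically in time $O(N)$.*

### 4.2 The Pruning Rules

Let $\mathrm{ans}(q,I)$ be the set of valuations $\alpha$ of $I$ such that every repair satisfies $\alpha(q)$. We show by induction on a GPJT of $(q,I)$ that this set has at most $N$ elements and is computable in time $O(N)$. With Lemma 4.3, this proves Theorem 4.4.

Suppose that the sets $\mathrm{ans}(q_i,I_i)$ have been computed. Call a valuation $\theta$ of $X$ *good* if $\theta(p)$ lies in the database and $\theta|_{I_i}\in\mathrm{ans}(q_i,I_i)$ for all $i$.

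**Rule 1 (weights).** In each block, of size $b$ say, give one fact the weight $N-b+1$ and all other facts the weight $1$.

**Rule 2 (scores).** For valuations $\alpha$ of $W$, list the nonzero values of
$$\mathrm{score}(\alpha)=\sum_{\theta\text{ good},\ \theta|_W=\alpha}\ \prod_{F\in p}\mathrm{weight}(\theta(F)).$$

**Rule 3 (exit).** Keep each $\alpha$ with $\mathrm{score}(\alpha)=N^{|p|}$, and project onto $I$.

**Runtime Analysis.** By (G4), the good valuations form an acyclic join of relations with at most $N$ tuples each. Root its join tree at an edge containing $W$, and give the tuples of each $\mathrm{ans}(q_i,I_i)$ the weight $1$.

Going upwards, group each child by the variables shared with its parent, sum its weights, and multiply the sums into the parent's tuples. A missing sum counts as zero. Finally, group the root by $W$. This takes time $O(N)$ and yields at most $N$ scores. All numbers have $O(\log N)$ bits.

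**Correctness.** Fix a valuation $\alpha$ of $W$. We claim that every repair satisfies $\alpha(q)$ if and only if every repair contains $\theta(p)$ for some good $\theta$ extending $\alpha$.

Suppose a repair contains such a $\theta(p)$. It also satisfies each $\theta(q_i)$, and the witnesses combine by (G1).

Conversely, suppose every repair satisfies $\alpha(q)$. Let $r$ be a repair, and let $\theta$ be the restriction to $X$ of a witness in $r$. Replace the part of $r$ that belongs to $q_i$ by any other repair of those relations. The result still satisfies $\alpha(q)$. Its witness agrees with $\theta$ on $X$ by (G3), since the relations of $p$ are unchanged. Hence $\theta|_{I_i}\in\mathrm{ans}(q_i,I_i)$, so $\theta$ is good. This proves the claim.

Now choose a random repair by selecting each fact with probability $\mathrm{weight}/N$, independently across blocks. By (G3), the events that the repair contains $\theta(p)$ are disjoint for distinct $\theta$ extending $\alpha$. As $q$ is self-join-free, their union over all good $\theta$ has probability $\mathrm{score}(\alpha)/N^{|p|}$.

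Every repair has positive probability. So Rule 3 keeps $\alpha$ exactly when every repair satisfies $\alpha(q)$. By (G2) and Lemma 3.2(e), Lemma 3.1 applies to the variables of $W\setminus I$ one at a time. The projection is therefore $\mathrm{ans}(q,I)$. ∎

## 5 A Dichotomy for Tame Queries

### 5.1 Forks and Hooks

A cone can carry one value of a hard instance. If the cone has a source, the repair chooses that value. If it has none, the query chooses it.

**Definition 5.1.** Let $A,B,Z$ be cones such that:

- no atom meets both $A$ and $B$;
- some atom meets both $A$ and $Z$, and some atom meets both $B$ and $Z$;
- $A$ has a source $F$, and $F$ misses $Z$.

They form a *fork* if $Z$ has no source and $B$ has a source $G$ that misses $Z$. They form a *hook* if $B$ has no source and $Z$ has a source $G$ that meets $B$. Forks and hooks are *obstructions*.

**Proposition 5.2.** *If $q$ has a fork, then OV reduces in time $O(nd)$ to the complement of $\mathsf{CERTAINTY}(q)$. If $q$ has a hook, the same holds for HS.*

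*Example.* The following queries are acyclic and have acyclic attack graphs:
$$q^{\mathsf{fork}}() \text{ :- } R(\underline w,x),\,S(\underline w,y),\,T(\underline{w,x,z}),\,T'(\underline{w,y,z}),$$
$$q^{\mathsf{hook}}() \text{ :- } R(\underline w,x),\,S(\underline{w,y},z),\,T(\underline{w,x,z}).$$
The cones $\{x\},\{y\},\{z\}$ form a fork in the first and a hook in the second. So the question of [11] has a negative answer unless both OV and HS can be solved in time $O(nd)$.

### 5.2 Tame Queries

**Definition 5.3.** A query $q$ is *tame* if, for each atom $G$ of $\hat q$ and each variable $v\notin\mathrm{vars}(G)$, some cone contains $v$ and is missed by $G$.

By Lemma 3.2(a,b), such a cone exists exactly when $v\notin\mathrm{cl}_{q\setminus\{F\}}(\mathrm{vars}(G))$ for some $F$. Tameness is thus decidable in polynomial time.

**Which queries are tame?** Say that $F$ *feeds* $G$ if a non-key variable of $F$ lies in $\mathrm{key}(G)$. The feed is *full* if $\mathrm{key}(G)\subseteq\mathrm{vars}(F)$. A variable is *shared* if it is non-key in two atoms. Call $q$ *separated* if every path of feeds that ends in an atom with a shared non-key variable consists of full feeds.

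**Proposition 5.4.** *Every separated query with an acyclic attack graph is tame.*

Each of the following conditions makes a query separated:

- all feeds are full, as in foreign-key joins on keys of any arity;
- no variable is shared, while joins on parts of keys are arbitrary;
- each atom has at most one key variable or has no non-key variable.

**Theorem 5.5.** *Let $q$ be a tame self-join-free Boolean conjunctive query with an acyclic attack graph. Suppose that $\hat q$ is acyclic, which holds whenever $q$ is.*

1. *If $q$ has no obstruction, then $\hat q$ has a GPJT, and $\mathsf{CERTAINTY}(q)$ takes time $O(N)$.*
2. *Otherwise, under the OV and HS hypotheses, it has no $O(N^{2-\varepsilon})$ algorithm for any $\varepsilon>0$.*

*Given such a query, one can find a GPJT of $\hat q$ or an obstruction in polynomial time.*

The proof builds the GPJT from the root down. Each step fixes one unattacked variable and groups the atoms that become determined. The step can fail in two ways, which yield a fork and a hook respectively.

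### 5.3 Extension to Non-Boolean Queries

Let $q$ have a nonempty set $U$ of free variables. Let $q^\sharp$ be the Boolean query consisting of the body of $q$ and a fresh atom $R_0(\underline c,U)$. The query $q$ is *free-connex* if its body and $q^\sharp$ are both acyclic.

Write $\mathsf{OUT}_c$ for the consistent answers and $\mathsf{OUT}_p$ for the answers on the unrepaired database. For queries with a PPJT, the bound in [11] is $O(N\cdot|\mathsf{OUT}_p|)$. It becomes $O(N+|\mathsf{OUT}_c|)$ when all variables are free.

**Theorem 5.6.** *Let $q$ be self-join-free and free-connex, and suppose that $q^\sharp$ is tame and has an acyclic attack graph.*

1. *If $q^\sharp$ has no obstruction, then $\mathsf{OUT}_c$ can be enumerated with constant delay after $O(N)$ preprocessing, hence in total time $O(N+|\mathsf{OUT}_c|)$.*
2. *Otherwise, under the OV and HS hypotheses, it cannot be computed in time $O((N+|\mathsf{OUT}_c|)^{2-\varepsilon})$ for any $\varepsilon>0$.*

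## 6 Beyond Tame Queries

Without tameness, several independent choices of a repair may have to vary together. We capture this with a family of queries.

Let $V$ be a set of variables with a subset $\vec t$ of *base* variables. Distinguish a base variable $s$ and a non-base variable $y$. Let $\Sigma$ be a set of nontrivial functional dependencies $Z\to v$ over $V$ that includes $\vec t\to v$ for each non-base $v$. With fresh variables $z$ and $b$, the query $q_\Sigma$ consists of:

- an atom $R_t(\underline c,t)$ for each base variable $t$;
- two atoms with key $Z$ and non-key variable $v$, for each $Z\to v$ in $\Sigma$;
- the atoms $P(\underline V)$, $E(\underline{y,s,z})$, $E'(\underline{y,z,b})$ and $R_b(\underline c,b)$.

This query is acyclic: take the path $P,E,E',R_b$ and attach all other atoms to $P$. Its attack graph is acyclic too. Only the atoms $R_t$ and $R_b$ can attack, and they cannot be attacked because their keys are empty.

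A *model* of $\Sigma$ is a nonempty finite relation over $V$ that satisfies $\Sigma$ and whose projection onto $\vec t$ is the Cartesian product of its columns.

**Lemma 6.1.** *If every model of $\Sigma$ satisfies $y\to s$, then $\mathsf{CERTAINTY}(q_\Sigma)$ takes time $O(N)$. Otherwise there is an $\varepsilon>0$ such that an $O(N^{1+\varepsilon})$ algorithm for it refutes the OV hypothesis.*

**Proposition 6.2.** *Let $\Sigma=\{st\to y,\ yt\to s\}$, with base variables $s,t$. Then $\mathsf{CERTAINTY}(q_\Sigma)$ takes time $O(N^{3/2})$. Under the OV hypothesis, it has no $O(N^{3/2-\varepsilon})$ algorithm for any $\varepsilon>0$.*

So the gap between linear and quadratic time disappears. The efficient test disappears as well.

**Theorem 6.3.** *Assume the OV hypothesis. Given an acyclic self-join-free Boolean conjunctive query $q$ with an acyclic attack graph, it is EXPTIME-hard to decide whether $\mathsf{CERTAINTY}(q)$ can be solved in time $O(N)$.*

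Under OV, then, no polynomial-time criterion characterizes linear time on this class. Unless NP = EXPTIME, neither does any criterion in NP, such as the existence of an efficiently checkable tree of polynomial size.

## 7 Conclusion

Group pruning extends linear-time CQA beyond pair-pruning join trees. Under OV and HS, it covers every linear-time case among tame acyclic queries with an acyclic attack graph.

We have not classified the non-tame queries, and we do not know whether their linear-time cases form a decidable set. We have also not treated cyclic attack graphs.

## A Missing Proofs

### A.1 Proof of Lemma 3.2

(a) The first atom to add a variable of $A$ to the closure would be a source of $A$.

(b) If $G\ne F$ meets the component, some key variable of $G$ lies outside the closure. By adjacency, that variable lies in the same component.

(c) The first assertion follows from (b) and $\mathrm{key}(F)\subseteq F^+$. By (a), a cone with source $F$ is disjoint from $F^+$. It is connected and $F$ meets it, so it lies in $\mathrm{Att}(F)$. The last assertion holds by the definition of a component.

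(d) Assume $\mathrm{Att}(G)\neq\emptyset$. The union $\mathrm{Att}(F)\cup\mathrm{Att}(G)$ is connected through $G$, and its only possible sources are $F$ and $G$. Since $G$ meets $\mathrm{Att}(F)$ and is not its source, $\mathrm{key}(G)$ intersects the union. Since $F$ misses $\mathrm{Att}(G)$, it is a source of the union. Now apply (c).

(e) A cone with source $F$ in the frozen query is also one in the original query. Apply (c). ∎

### A.2 Proof of Lemma 4.3

Let the step use $L$ and $v$. In a join tree, the atoms containing $\mathrm{key}(L)$ form a subtree that includes $L$. So the occurrences of $v$ remain connected.

*The sets $F^+$.* Suppose $G\neq F$ is widened and $\mathrm{key}(G)\subseteq F^+$. Then $\mathrm{key}(L)\subseteq F^+$. Hence $v\in F^+$, by closure under $L$ if $F\neq L$, and by the choice of $v$ if $F=L$. Thus $F^+$ is unchanged.

*Cones.* Sets that do not contain $v$ are unaffected. Let $A\ni v$ be a cone of $q$ or of $q'$. By Lemma 3.2(c), $L$ is not its source, because $v\in L^+$. So $A$ contains some $u\in\mathrm{key}(L)$. The variable $u$ already occurs in every widened atom and is adjacent to $v$. Hence the step changes neither the connectivity of $A$ nor the atoms meeting it. Keys are unchanged, so sources are too.

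*The reduction.* Suppose an $L$-block has two facts that differ on $v$. Let $r$ be a repair of the remaining blocks that falsifies $q$. If adding either fact made $q$ true, the two witnesses would agree on $\mathrm{key}(L)$ and map all other atoms into $r$. They would then agree on $L^+$, which contains $v$. So $r$ extends to a falsifying repair. Conversely, a falsifying repair remains one when the block is removed. Thus the block can be deleted.

After all such deletions, the relation of $L$ defines a partial function $f$ from values of $\mathrm{key}(L)$ to values of $v$. Append the value of $f$ to each fact of a widened relation, using a fresh constant where $f$ is undefined. Repairs correspond bijectively. Every witness $\theta$ satisfies $\theta(v)=f(\theta(\mathrm{key}(L)))$, so corresponding repairs have the same witnesses. ∎

### A.3 Proof of Proposition 5.2

Instances with an empty $T_b$ are trivial, so assume there is none. For $(a,b,z)\in[n]^2\times[d]$, let $\theta_{a,b,z}$ map each variable to a triple. Its first entry is $a$ if the variable is in $A$, its second is $b$ if it is in $B$, and its third is $z$ if it is in $Z$. All other entries are $*$.

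For each atom $H$, include all facts $\theta_{a,b,z}(H)$, subject to two conditions:

- $z\in S_a$ if $H$ meets both $A$ and $Z$;
- $z\in T_b$ if $H$ meets both $B$ and $Z$.

No atom meets both $A$ and $B$, so the database can be built in time $O(nd)$. The cones are connected, so every witness has the form $\theta_{a,b,z}$. Both conditions are imposed somewhere, so the witnesses are exactly those with $z\in S_a\cap T_b$.

If $H$ is not a source of any of the three cones, its key displays every coordinate on which its facts depend. Its relation is therefore consistent. The relation of $F$ is a single block with one fact for each $a$.

In a fork, the relation of $G$ is a single block with one fact for each $b$. So every repair satisfies $q$ exactly when $S_a\cap T_b\ne\emptyset$ for all $a,b$.

In a hook, $G$ has one block for each $b$, with one fact for each $z\in T_b$. A repair selects $a$ and elements $z_b\in T_b$, and it satisfies $q$ exactly when some $z_b$ lies in $S_a$. So every repair satisfies $q$ exactly when each $S_a$ contains some $T_b$. Replacing each $S_a$ by its complement gives the complement of HS. ∎

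### A.4 Proof of Proposition 5.4

Let $Y$ be the variable set of an atom of $\hat q$. Suppose $v\notin Y$ lies in no cone disjoint from $Y$. Then $v$ is shared, since otherwise $\{v\}$ is a cone. By Lemma 3.2(b), $v\in\mathrm{cl}_{q\setminus\{F\}}(Y)$ for every $F$.

Call a path of full feeds $L_1,\dots,L_m$ in $q$ a *chain* if $\mathrm{key}(L_1)\subseteq Y$ and $v$ is non-key in $L_m$. For each $F$, some chain avoids $F$. To find one, compute $\mathrm{cl}_{q\setminus\{F\}}(Y)$ and start from the atom that added $v$. While the current atom has a key variable outside $Y$, move to the atom that added this variable. The process terminates, and the feeds traversed are full because $q$ is separated.

By Menger's theorem, there are two chains with no atom in common. Suppose an atom $L$ of one chain attacks $v$. Then the last atom of the other chain meets $\mathrm{Att}(L)$. It is not the source of this set, so it meets the set in a key variable. This variable also occurs in the preceding atom. Continuing backwards, $L$ attacks every atom of the other chain. As the attack graph is acyclic, one of the two chains has no atom attacking $v$.

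Let $L_1,\dots,L_m$ be that chain. If $v$ occurs in $L_i$ in $\hat q$, then $v\in L_i^+$, since $L_i$ does not attack $v$. By saturation, $v$ then occurs in every atom of $\hat q$ that contains $\mathrm{key}(L_i)$. Induction from $i=m$ down to $1$ gives $v\in Y$, a contradiction. ∎

### A.5 Proof of Theorem 5.5

Part 2 follows from Proposition 5.2. For part 1, Lemma 4.3 lets us assume $q=\hat q$. Fix a join tree. Removing one of its edges splits the atoms into two *sides*.

**Lemma A.1.** *If $v$ occurs on only one side, then some cone contains $v$ and is met only by atoms on that side. If also $v\in\mathrm{cl}_q(\mathrm{vars}(H))$ for an atom $H$ on the other side, then this cone has a source.*

*Proof.* By tameness, some cone contains $v$ and is missed by the endpoint of the edge on the other side. The atoms meeting this cone form a subtree, which proves the first statement. The second follows from Lemma 3.2(a). ∎

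For a set $D$ of variables, let $q_D$ be the set of atoms meeting $D$, and let $\partial D=\mathrm{vars}(q_D)\setminus D$. Call $(D,W)$ a *stage* if:

- $D$ is connected or equals $\mathrm{vars}(q)$;
- $\partial D\subseteq W\subseteq\mathrm{vars}(H)$ for some $H\in q_D$;
- no atom of $q_D$ attacks a variable of $W$.

**Lemma A.2.** *Suppose $q$ has no obstruction. Let $(D,W)$ be a stage, let $X=\mathrm{cl}_{q_D}(W)$, and let $C$ be a component of $D\setminus X$. Then $(C,\partial C\cup\{u\})$ is a stage for some $u\in C$.*

*Proof.* Note that $q_C\subseteq q_D$, $\partial C\subseteq X$ and $X\setminus W\subseteq D$. Let $H\in q_D$ contain $W$.

*Claim 1: $C$ has no source, and $\mathrm{Att}(L)\subseteq C$ for all $L\in q_C$.*

An atom $L\in q_C$ has a key variable outside $X$, and this variable lies in $C$. So $L$ is not a source of $C$, and $L$ is not used in computing $X$. Since $\mathrm{Att}(L)$ is disjoint from $W$, Lemma 3.2(a) shows that it is disjoint from $X$. If it is nonempty, it is connected, intersects $C$ and avoids $\partial C$. Hence it lies in $C$.

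*Claim 2: some atom of $q_C$ contains $\partial C$.*

It suffices to find any atom containing $\partial C$, since the nearest atom of the subtree $q_C$ then contains $\partial C$ too. Suppose there is none. Pairwise intersecting subtrees of a tree have a common node. So there are $a,b\in\partial C$ that occur only on opposite sides of some edge. Name them so that $H$ is on the side of $a$. Take cones $A\ni a$ and $B\ni b$ from Lemma A.1.

Since $b\in X\subseteq\mathrm{cl}_q(\mathrm{vars}(H))$, the cone $B$ has a source $G$. The atom $H$ misses $B$, so $b\in X\setminus W\subseteq D$ and $B$ avoids $\partial D$. Hence $B\subseteq D$ and $G\in q_D$. In particular, $G$ attacks no variable of $W$.

As $G$ attacks $b\notin C$, Claim 1 shows that $G$ misses $C$. By Lemma 3.2(a), $G^+$ is then disjoint from $C$. Since $C$ is connected and adjacent to $b$, we get $C\subseteq\mathrm{Att}(G)$. Therefore $a\in\mathrm{Att}(G)\cup G^+$.

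Every $x\in X\cap(\mathrm{Att}(G)\cup G^+)$ lies in $\mathrm{cl}_q(\mathrm{key}(G))$. We prove this by induction on the order in which $X$ is computed. It is clear for $x\in G^+$. If $x\in\mathrm{Att}(G)$, then $x\notin W$, so some atom added $x$. The key variables of that atom entered $X$ earlier and are adjacent to $x$. By Lemma 3.2(c), the induction hypothesis applies to them, which gives the assertion for $x$.

Thus $a\in\mathrm{cl}_q(\mathrm{vars}(G))$. Since $G$ is on the side of $b$, the cone $A$ has a source $F$. As $F$ attacks $a\notin C$, it misses $C$ by Claim 1. So $(A,B,C)$ is a fork, a contradiction.

*Claim 3: the variable $u$ exists.*

By Claim 1, no atom of $q_C$ attacks a variable of $\partial C$. Let $K\in q_C$ contain $\partial C$. If no atom of $q_C$ attacks $K$, then any $u\in\mathrm{key}(K)\cap C$ works.

Otherwise, let $G$ be the first atom of $q_C$ that attacks $K$, in a topological order of the attack graph. By Lemma 3.2(d), an attacker of $G$ in $q_C$ would be an earlier attacker of $K$. So there is none. Pick $u\in\mathrm{key}(G)\cap C$. No atom of $q_C$ attacks $u$, so we are done if some atom contains $\partial C\cup\{u\}$.

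Suppose no atom does. Let $K'$ be the atom containing $u$ that is nearest to $K$, and remove the first edge on the path from $K'$ to $K$. Some $x\in\partial C$ does not occur in $K'$. Then $x$ occurs only on the side of $K$, and $u$ only on the side of $K'$, where $G$ also lies. Take cones $A\ni x$ and $B\ni u$ from Lemma A.1, and put $Z=\mathrm{Att}(G)\subseteq C$.

The atom $K$ meets $Z$ and contains $x\notin Z$, so $x\in G^+$. Hence $A$ has a source $F$. Since $F$ attacks $x\notin C$, it misses $C$, and so it misses $Z$.

The atom $K$ misses $B$, so $B$ avoids $\partial C$ and lies in $C$. A source of $B$ would be an atom of $q_C$ attacking $u$, so $B$ has none. Finally, $K$ meets both $A$ and $Z$, and $G$ meets both $B$ and $Z$. So $(A,B,Z)$ is a hook, a contradiction. ∎

**Lemma A.3.** *If $q$ has no obstruction and $(D,W)$ is a stage, then $(q_D,\partial D)$ has a GPJT.*

*Proof.* We use induction on $|D\setminus W|$. Let $X=\mathrm{cl}_{q_D}(W)$, and let $C_1,\dots,C_k$ be the components of $D\setminus X$. Label the root with $W$ and the group $p=\{F\in q_D:\mathrm{vars}(F)\subseteq X\}$. The other atoms are partitioned into the sets $q_{C_i}$, with $I_i=\partial C_i$. Lemma A.2 and induction give a GPJT of each $(q_{C_i},\partial C_i)$.

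Conditions (G1) and (G3) hold by construction. For (G2), apply Lemma 3.2(e), freezing all variables outside $D$.

For (G4), intersect each atom of the subtree $q_D$ with $X$. This gives a join tree for the resulting sets. An atom of $p$ keeps all its variables. An atom of $q_{C_i}$ gives a subset of $\partial C_i$, and by Claim 2 one such atom gives all of $\partial C_i$. Discarding the redundant subsets leaves the hypergraph of (G4), which is therefore acyclic. Since $W$ lies in an atom of $q_D$, it lies in an edge. ∎

The stage $(\mathrm{vars}(q),\emptyset)$ now gives a GPJT of $q$, and Theorem 4.4 applies.

Each non-root node uses a new variable $u$, so there are at most $|\mathrm{vars}(q)|+1$ nodes. Each step needs only closures and components, and it returns an obstruction if it fails. The construction therefore runs in polynomial time. ∎

### A.6 Proof of Theorem 5.6

A tuple is a consistent answer exactly when every repair satisfies $q^\sharp$ after that tuple is made the only $R_0$-fact.

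*Part 1.* We first saturate $q^\sharp$, treating the current variables of $R_0$ as the free variables.

For a step with $L\ne R_0$, transform the data as in Lemma 4.3. If $R_0$ is widened, each consistent answer gains one value determined by its old values. So the old and new answers correspond bijectively.

For a step with $L=R_0$, the free variable $v$ lies in the closure of $\emptyset$ under the body. In any one fixed repair, all witnesses therefore agree on $v$, and so do all consistent answers. Find this value by following the closure computation in that repair, and append it to the facts of the widened relations. If a required block is missing, there are no consistent answers.

Both kinds of step keep the body acyclic, by the subtree argument of Lemma 4.3. So assume that $q^\sharp$ is saturated.

Let $C$ be a component of $\mathrm{vars}(q)\setminus U$. Then $\partial C\subseteq U$, so in a join tree of $q^\sharp$, the atom of $q_C$ nearest to $R_0$ contains $\partial C$. Also $U\subseteq F^+$ for all $F\in q_C$. Hence $(C,\partial C)$ is a stage. By Lemma A.3 and Section 4.2, $\mathrm{ans}(q_C,\partial C)$ is computable in time $O(N)$. For a body atom whose variables are all free, the consistent answers are the facts in singleton blocks.

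These parts share only free variables, so $\mathsf{OUT}_c$ is the join of their consistent answers. The hypergraph of this join is obtained by restricting the body to $U$ and discarding redundant edges. It is therefore acyclic. A full acyclic join can be enumerated with constant delay after linear preprocessing [5].

*Part 2.* Let $(A,B,Z)$ be an obstruction of $q^\sharp$. The atom $R_0$ is a source of every cone it meets. In a hook, it therefore misses $B$, and so it is not the source of $Z$. In a fork, it misses $Z$ and at least one of $A$ and $B$. By the symmetry of forks, we may assume in both cases that $R_0$ misses $B$ and $Z$.

Suppose $R_0$ meets $A$. Every component of $A$ with respect to the body then intersects $U$ and is a cone with source $R_0$. Replace $A$ by such a component that shares an atom with $Z$.

All three cones are now connected in the body. So the database of Proposition 5.2, without its $R_0$-facts, has at most $n$ answers to $q$. Computing $\mathsf{OUT}_c$ and checking that it contains every $R_0$-tuple decides the OV or HS instance. ∎

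### A.7 Proofs of Lemma 6.1 and Proposition 6.2

*Upper bounds.* Each atom $L$ that comes from $\Sigma$ has a duplicate, so its non-key variable lies in $L^+$. As in Lemma 4.3, delete its inconsistent blocks. A repair is now just a choice of values for $\vec t$ and $b$. Reject if $R_b$ or some $R_t$ is empty.

Using semijoins on $P$, compute the set $M$ of valuations of $V$ that satisfy all atoms over $V$. This relation satisfies $\Sigma$, so its tuples are determined by their base values. Every repair satisfies $q_\Sigma$ exactly when:

1. $|M|=\prod_t|R_t|$, in which case $M$ is a model; and
2. for all $(y,s)\in\pi_{ys}M$ and $b\in R_b$, some $z$ satisfies $E(y,s,z)$ and $E'(y,z,b)$.

Let $\varphi$ be the largest number of $s$-values paired with one $y$-value in $M$. To test condition 2, scan the facts $E'(y,z,b)$ with $b\in R_b$. For each, try the $s$-values paired with $y$, and record $(y,s,b)$ if $E(y,s,z)$ holds. Then compare the number of distinct triples with $|\pi_{ys}M|\cdot|R_b|$. This takes time $O(N\varphi)$.

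If every model satisfies $y\to s$, then $\varphi=1$. In Proposition 6.2, the dependency $yt\to s$ gives $\varphi\le\min(|R_s|,|R_t|)$. By condition 1, this is at most $\sqrt N$.

*Lower bounds.* Take a model $M$, sets $S_a\subseteq[d]$ indexed by $a\in\pi_{ys}M$, and sets $T_1,\dots,T_{n'}\subseteq[d]$. Fill the relations over $V$ with the projections of $M$. Put $R_b=[n']$ and
$$E=\{(y,s,z):z\in S_{(y,s)}\},\qquad E'=\{(y,z,b):y\in\pi_yM,\ z\in T_b\}.$$
This database has size $O(d(|M|+n'|\pi_yM|))$. Every repair satisfies $q_\Sigma$ exactly when every $S_a$ intersects every $T_b$.

Suppose a model $M$ violates $y\to s$. Put $\mu=|M|$, $\lambda=|\pi_{ys}M|$ and $\kappa=|\pi_yM|$, so that $\mu\ge\lambda>\kappa$. The $m$-th direct power of $M$ is again a model, with the three sizes raised to the power $m$.

Given an OV instance, let $m=\lfloor\log_\mu n\rfloor$. Split the first family into $O(n/\lambda^m)$ groups of size $\lambda^m$, repeating sets if necessary. Each group, together with the whole second family, gives a database of size $O(dn\kappa^m)\le O(dn^2)$. An $O(N^{1+\varepsilon})$ algorithm would thus solve OV in time
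$$O\big(n^{2+2\varepsilon}(\kappa/\lambda)^m d^{1+\varepsilon}\big)=O\big(n^{2+2\varepsilon-\delta}d^{1+\varepsilon}\big),\qquad \delta=\log_\mu(\lambda/\kappa)>0.$$
Taking $\varepsilon=\delta/3$ proves Lemma 6.1.

For Proposition 6.2, pad the instance so that $n=\ell^2$. Use the model $y=s+t$ over $\mathbb Z_\ell$, which has $|M|=|\pi_{ys}M|=n$ and $|\pi_yM|=\ell$. Split the second family into $\ell$ groups of size $\ell$. This gives $\sqrt n$ databases of size $O(dn)$. An $O(N^{3/2-\varepsilon})$ algorithm would solve OV in time $O(n^{2-\varepsilon}d^{3/2})$. ∎

### A.8 Proof of Theorem 6.3

By Lemma 6.1, it suffices to show that deciding whether every model of $\Sigma$ satisfies $y\to s$ is EXPTIME-hard.

**The starting problem.** A *system* has unknowns ranging over subsets of $\{0,1\}^k$. Each unknown $Q$ has one equation, of one of the forms
$$Q=\{\vec x:x_i=j\},\qquad Q=Q_1\cap Q_2,\qquad Q=Q_1\cup Q_2,\qquad Q=\exists_iQ_1.$$
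The first form is a *test*. The set $\exists_iQ_1$ consists of the vectors that agree with a member of $Q_1$ outside position $i$. We ask whether a designated unknown $\mathit{Goal}$ is nonempty in the least solution.

This problem is EXPTIME-hard. Every language in EXPTIME is accepted by an alternating polynomial-space machine [7], and we may assume that each non-halting configuration has two successors. Encode configurations as bit vectors. Once the state, head position and scanned symbol are fixed by tests, a transition overwrites a fixed set $J$ of bits with fixed values. So the configurations whose successor lies in a set $\mathit{Acc}$ are described by an expression
$$\text{tests}\ \cap\ \exists_J(\mathit{Acc}\cap\text{tests}).$$
Unions and intersections of these expressions, with tests for the accepting state, define the accepting configurations as a least solution. Let $\mathit{Goal}$ be their intersection with the tests for the initial configuration. The system has polynomial size.

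**The dependencies.** The base variables are $\vec t=(s,h,r_0,r_1,x_1,\dots,x_k)$. Write $\vec t_{-v}$ for all base variables except $v$. For a set $Z$ of variables and base variables $t,t'$, the gadget $\Gamma(Z;t,t')$ has a fresh variable $w$, a fresh *output* variable $e$, and the dependencies
$$Z\to w,\qquad Z\to e,\qquad tt'\to w,\qquad ws\to e.$$

Besides $\vec t\to v$ for each non-base $v$, the set $\Sigma$ contains the following, with trivial dependencies omitted.

1. $yt\to s$ for each base variable $t\ne s$.
2. The gadgets $\Gamma(\{y\};r_j,x_i)$ for $i\in[k]$ and $j\in\{0,1\}$, with outputs $e_{ij}$.
3. For fresh variables $f,f',g$, the gadget $\Gamma(\{g,h\};r_0,r_1)$ with output $e_{\neq}$, and
$$y\to f,\quad r_0hs\to f,\quad y\to f',\quad hr_1\to f',\quad fr_1\to g,\quad f'r_0s\to g.$$
4. Dependencies for one variable $v_Q$ per unknown $Q$. For a test $x_i=j$, let $v_Q=e_{ij}$. Otherwise $v_Q$ is fresh, with:
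   - $v_{Q_1}v_{Q_2}\vec t_{-s}\to v_Q$, if $Q=Q_1\cap Q_2$;
   - $v_{Q_1}\vec t_{-s}\to v_Q$ and $v_{Q_2}\vec t_{-s}\to v_Q$, if $Q=Q_1\cup Q_2$;
   - $v_{Q_1}\vec t_{-s}\to v_Q$ and $\vec t_{-x_i}\to v_Q$, if $Q=\exists_iQ_1$.
5. $v_{\mathit{Goal}}\,e_{\neq}\,\vec t_{-s}\to s$.

This construction takes polynomial time.

**If $\mathit{Goal}\ne\emptyset$, every model satisfies $y\to s$.** Suppose two tuples of a model agree on $y$ and differ on $s$. By item 1, they differ on every base variable. Rename their base values to all $0$ and all $1$. The model contains one tuple for each point of the Boolean cube on $\vec t$, so each variable is a function on this cube.

Call a variable *blind at $\vec x$* if it takes the same value for $s=0$ and $s=1$ at the point with $(h,r_0,r_1)=(0,0,1)$ and the given $\vec x$.

In a gadget, $w$ is a function of $(t,t')$, and $e$ is a function of $(w,s)$. Suppose two points agree on $Z$ and differ on $s$. They then agree on $w$ and $e$. So $e$ does not depend on $s$ when $(t,t')$ takes its value at either point. Applying this to the all-$0$ and all-$1$ points shows that $e_{ij}$ is blind whenever $x_i=j$.

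Next, fix $\vec x$ and write points as strings $r_0hr_1s$. The all-$0$ and all-$1$ points agree on $f$ and $f'$. Hence $0010$ and $1111$ agree on $(f,r_1)$, while $1111$ and $1001$ agree on $(f',r_0,s)$. Thus $0010$ and $1001$ agree on $(g,h)$ and differ on $s$. So $e_{\neq}$ is blind everywhere.

We claim that $v_Q$ is blind at each $\vec x\in Q$, by induction on the computation of the least solution. Tests were handled above, and intersections and unions follow directly from item 4. For $Q=\exists_iQ_1$, the first dependency makes $v_Q$ blind at the relevant member of $Q_1$. The second makes $v_Q$ independent of $x_i$.

At any $\vec x\in\mathit{Goal}$, item 5 is therefore violated, a contradiction.

**If $\mathit{Goal}=\emptyset$, some model violates $y\to s$.** We define all variables as functions on the Boolean cube. Let $\langle\cdot\rangle$ map a tuple to $*$ if its entries are all equal, and to itself otherwise. Put
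$$y=\langle\vec t\,\rangle,\qquad f=\langle r_0,h,s\rangle,\qquad f'=\langle h,r_1\rangle.$$
The only distinct points that agree on $y$ are the all-$0$ and all-$1$ points. So $y\to s$ fails, while item 1 and the dependencies into $f$ and $f'$ hold.

Let $g$ be the class of $r_0hr_1s$ in the partition whose non-singleton classes are
$$\{0000,1101,0110\},\quad\{0010,1111,1001\},\quad\{0001,0111\},\quad\{1000,1110\}.$$
This partition is generated by flipping $r_0,h,s$ when they are equal and flipping $h,r_1$ when they are equal. So both dependencies into $g$ hold. The only pairs of distinct strings that agree on $(g,h)$ are $\{1101,0110\}$ and $\{0010,1001\}$. All four strings have $r_0\neq r_1$.

Give each gadget a *condition*: $r_j=x_i$ in item 2, and $r_0\ne r_1$ in item 3. Put $w=e=*$ where the condition holds, and $w=(t,t')$, $e=(t,t',s)$ elsewhere. Two points that agree on $Z$ either agree on $(t,t',s)$ or both satisfy the condition. So all gadget dependencies hold.

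For each value $\rho$ of $(r_0,r_1)$, let $Q^\rho$ be the least solution after each test $x_i=j$ is replaced by $x_i=r_j$. For a non-test unknown $Q$, put $v_Q=*$ if $\vec x\in Q^\rho$, and $v_Q=s$ otherwise. Then, for every unknown $Q$, two points that differ only on $s$ agree on $v_Q$ exactly when $\vec x\in Q^\rho$. This verifies the dependencies in item 4 whose left side contains $\vec t_{-s}$. The dependency $\vec t_{-x_i}\to v_Q$ holds because $\exists_iQ_1^\rho$ is invariant under changing $x_i$.

Finally, two points that differ only on $s$ agree on $e_{\neq}$ only if $r_0\ne r_1$. For $\rho=(0,1)$, the set $\mathit{Goal}^\rho$ equals $\mathit{Goal}$. For $\rho=(1,0)$, it is the image of $\mathit{Goal}$ under flipping all bits. Both sets are empty, so the two points differ on $v_{\mathit{Goal}}$. Thus item 5 holds, and we have a model that violates $y\to s$. ∎
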